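\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\polylog}{polylog}

\title{The Limits of Leverage Score Maintenance:\\
Vector-Probe Lower Bounds and a Subquadratic Data Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given an $O(n)\times n$ matrix that undergoes small reweightings, row insertions and row deletions, the goal is to report all leverage scores to $\ell_2$ error $\eps$ after every update. The cutting plane method of Jiang, Lee, Song and Wong [STOC 2020] rests on a data structure that achieves $\eps=1/\polylog n$ in amortized $O(n^2)$ time. We study how far this can be improved. Our lower bounds are unconditional in the \emph{vector-probe model}, where computation is free and one memory access moves $n$ words of $\polylog n$ bits.
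\begin{itemize}
\item A randomized data structure needs $\wt\Omega(\sqrt n/\eps)$ probes per update, for every $\eps$ between $n^{-1/2}$ and a small constant. A deterministic one needs $\wt\Omega(n)$ probes already for a small constant $\eps$.
\item For $n^{-1/2}\le\eps\le1$, a randomized data structure handles adaptive updates with amortized $n^{\omega+o(1)}(n^{-1/3}+n^{-1/2}/\eps)$ arithmetic operations. As $\omega\le 9/4$, error $n^{-1/6}$ costs $n^{23/12+o(1)}$ operations. This improves both the time and the accuracy of Jiang et al.\ by polynomial factors.
\end{itemize}
On polynomially conditioned inputs with $O(\log n)$-bit entries, our data structure makes $\wt O(n^{2/3}+\sqrt n/\eps)$ probes. For such inputs the probe complexity is therefore $\wt\Theta(\sqrt n/\eps)$ whenever $n^{-1/2}\le\eps\le n^{-1/6}$. For non-adaptive reweightings that stay close to the initial weights, we match the exponent of the lower bound over its whole range of $\eps$.
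\end{abstract}

\section{Introduction}

The leverage score of a row measures how much a matrix depends on that row. Vaidya's cutting plane method \cite{v89} uses these scores to choose its query points and to discard constraints. It needs them with small $\ell_2$ error, which amounts to an error of about $n^{-1/2}$ in a typical score. A random projection of dimension much below $n$ is too coarse for this, so fast implementations \cite{lsw15,jlsw20} track the scores from one iteration to the next. Jiang, Lee, Song and Wong (JLSW) isolated the task as follows \cite[Theorem 5.1]{jlsw20}.

\begin{itemize}
\item[] \textbf{Leverage Score Maintenance.} The state is a matrix $A\in\R^{m\times n}$ of rank $n$, with $m=O(n)$, and a positive weight vector $w$. Put $W=\diag(w)$ and $H=A^\top WA$. An update either
\begin{enumerate}
\item replaces $w$ by $w'$, where $\|\log w'-\log w\|_2\le0.01$, or
\item inserts or deletes a row $a$ of weight $w_a$, where $w_aaa^\top\preceq0.01H$.
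\end{enumerate}
After each update, report $\wt\sigma$ with $\|\wt\sigma-\sigma\|_2\le\eps$, where $\sigma_i=w_ia_i^\top H^{-1}a_i$.
\end{itemize}

JLSW solve this for $\eps=1/\polylog n$ in amortized $O(n^2)$ time. As evidence that $n^2$ time per iteration is necessary, they point to the difficulty of postponing insertions and deletions, and to conditional lower bounds for related matrix problems. This leads to our question: \emph{must a data structure pass over the whole matrix at every update, and how does the answer depend on $\eps$?}

We measure memory traffic in the \emph{vector-probe model} (Definition~\ref{def:model}). One probe reads and writes $n$ words of $b$ bits, such as a row, a column or a tile of a stored matrix. Probes can be chosen adaptively, the memory can hold arbitrary functions of the input, and computation is free. A pass over the matrix costs $\Theta(n)$ probes. We call an input \emph{tame} if its entries and weights are $O(\log n)$-bit fixed-point numbers and $H\succeq n^{-O(1)}I$ at all times. Below, $\eps_0>0$ is an absolute constant, $n$ is sufficiently large, and $\log n\le b\le\sqrt n$.

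\begin{theorem}[Main lower bound]\label{thm:lb}
Let $n^{-1/2}\le\eps\le\eps_0$. Suppose that, on every fixed tame input, each answer of a randomized data structure has error at most $\eps$ with probability at least $2/3$. Then for every $N\ge n$ there is a tame input with $N$ updates on which it makes
\[
\Omega\Big(N\cdot\frac{\sqrt n}{\eps\, b}\Big)
\]
vector probes in expectation, even if initialization is free. The input consists of reweightings only, and every weight stays within a factor $1.2$ of its initial value.
\end{theorem}

\begin{theorem}[Deterministic lower bound]\label{thm:det}
A deterministic data structure with error $\eps_0$ on all tame inputs makes $\Omega(n/b)$ amortized vector probes per update on some arbitrarily long tame inputs.
\end{theorem}

Up to the word size, a deterministic structure must therefore move as much data per update as a full pass does, and a randomized one must do so every $O(\eps\sqrt n)$ updates. The next theorem attains the latter rate over a polynomial range of accuracies, with insertions and deletions allowed. Here $\omega$ is the exponent of matrix multiplication.

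\begin{theorem}[Main upper bound]\label{thm:ub}
Let $n^{-1/2}\le\eps\le1$. There is a randomized data structure that uses $n^{\omega+o(1)}$ arithmetic operations for initialization and amortized
\[
n^{\omega-1/3+o(1)}+n^{\omega-1/2+o(1)}/\eps
\]
operations per update. Each answer has error at most $\eps$ with probability $1-n^{-10}$, even if updates depend on earlier answers. On tame inputs it can be implemented with $b=\polylog n$ and amortized $\wt O(n^{2/3}+\sqrt n/\eps)$ vector probes.
\end{theorem}

For the class of inputs used in Theorem~\ref{thm:lb}, the first term can be removed.

\begin{theorem}[Bounded weights]\label{thm:bounded}
Fix $\gamma>0$ and let $n^{-1/2}\le\eps\le1$. Suppose that the updates are reweightings fixed in advance, and that every weight stays within a factor $1.2$ of its initial value. Then, after $n^{\omega+o(1)}$ operations of initialization, the same error guarantee holds with amortized $O(n^{\omega-1/2+\gamma}/\eps)$ operations. On tame inputs, amortized $O(n^{1/2+\gamma}/\eps)$ vector probes with $b=\polylog n$ suffice.
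\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
{\bf Reference}&{\bf Setting}&{\bf Error}&{\bf Operations}&{\bf Probes}\\\hline\hline
Recomputation&deterministic&$n^{-O(1)}$&$n^{9/4}$&$n$\\\hline
\cite{jlsw20}&randomized&$1/\polylog n$&$n^2$&\\\hline
Theorem~\ref{thm:ub}&randomized&$\eps$&$n^{23/12}+n^{7/4}/\eps$&$n^{2/3}+\sqrt n/\eps$\\\hline
Theorem~\ref{thm:bounded}&bounded weights, non-adaptive&$\eps$&$n^{7/4}/\eps$&$\sqrt n/\eps$\\\hline\hline
Theorem~\ref{thm:lb}&lower bound, randomized&$\eps\le\eps_0$&&$\sqrt n/\eps$\\\hline
Theorem~\ref{thm:det}&lower bound, deterministic&$\eps_0$&&$n$\\\hline
\end{tabular}
\caption{Amortized cost per update for $n^{-1/2}\le\eps\le1$, up to arbitrarily small powers of $n$. We use $\omega\le9/4$ \cite{oai26,abz26}. Probe counts refer to tame inputs.}
\end{table}

\subsection{Applications}

The JLSW cutting plane method makes $O(n\log\kappa)$ adaptively chosen updates, where $\kappa$ is its accuracy parameter. When $\log\kappa$ is polynomial in $n$, Theorem~\ref{thm:ub} lowers the total cost of its leverage scores from $O(n^3\log\kappa)$ to $n^{35/12+o(1)}\log\kappa$. (The failure exponent $10$ can be replaced by any constant.) Leverage scores are thus no longer a cubic bottleneck of that method. Its Newton steps still cost $n^2$ each, so we do not claim a faster cutting plane method.

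Theorems~\ref{thm:det} and~\ref{thm:ub} also separate deterministic from randomized maintenance by a factor $\wt\Omega(n^{1/3})$ in the vector-probe model.

\subsection{Previous works}

Spielman and Srivastava \cite{ss11} estimate leverage scores by random projection. Lee, Sidford and Wong \cite{lsw15} apply the projection to changes of the scores. JLSW control the accumulated error with three layers of estimates and periodic recomputation. Their data structure remains in use, for example in recent work on submodular function minimization \cite{en26}. We know of no earlier subquadratic algorithm, and no earlier lower bound, for their maintenance problem.

Neighboring problems have conditional lower bounds based on the Online Matrix-Vector conjecture \cite{hkns15} and its variants. Examples are dynamic matrix inverse \cite{bns19} and dynamic least squares \cite{jpw23}. Some of the variants were recently refuted \cite{avw26}, which is a reason to look for unconditional bounds. The preprint \cite{opt26} gives a deterministic cutting plane method with quadratic work per iteration. It also proposes a lower bound for deterministic feasibility algorithms in a scalar model.

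\subsection{Discussion of optimality}

Three questions remain open. First, for general updates and $n^{-1/6}<\eps\le\eps_0$, our probe bounds $\sqrt n/\eps$ and $n^{2/3}$ do not meet. Second, the lower bounds concern data moved in vectors. They do not apply to a word RAM that gathers individual words from arbitrary places. Third, they do not show that the extra factor $n^{\omega-2}$ in our operation counts is necessary. We also do not settle the JLSW conjecture on the feasibility problem itself.

\subsection{Related works}

\paragraph{Cell probes and sketches.} Our model contains the external memory model \cite{av88} with blocks of $n$ words and a constant number of blocks kept between updates. Restricting attention to the inputs served by one set of cells is the cell sampling method \cite{ptw10,l12}. It was applied to exact matrix-vector products over large fields in \cite{cgl15}. Theorem~\ref{thm:det} is a dynamic relative of the $\Omega(n^2)$ size bound for sketches that preserve a quadratic form on all vectors \cite{ack16}.

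\paragraph{Inverse maintenance.} We borrow several tools. Treating only the heavily changed weights by a low-rank formula is standard, and it is also the source of the exponent $2+1/6$ in \cite{cls19}. Preparing single-use sketches in a batch comes from \cite{lsz19}. Estimating a Neumann series with independent factors appears in \cite{abh17}. Summing noisy increments over dyadic intervals is familiar from \cite{dnpr10}.

\section{Our Techniques}

\subsection{Reading a matrix-vector product from the scores}

Place a random matrix $X$ with entries in $\{0,\pm1\}$ below an identity matrix, and let the sign matrix $Z$ record its support. Now move the weights of the identity rows to $1+\eta\delta$ for a sign vector $\delta$. This takes only $O(\eta\sqrt n)$ updates. Apart from a common shift and a smaller error, the scores of the rows of $X$ move by a vector of length $\Theta(\eta)$ that is proportional to $Z\delta$. If $\eta$ is a large multiple of $\eps$, the answer reveals $Z\delta$ to small relative error. No $o(n^2)$ bits of memory can do this for more than an exponentially small fraction of the vectors $\delta$.

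\subsection{Multiplying unbiased estimates}

For the upper bounds we never form the current projection matrix. We use unbiased random estimates of it that have rank $r\ll n$. They are far from the truth in spectral norm, but their variance is $\wt O(1/r)$ in every direction. This property survives a product $\wh X\Delta\wh Y$ as long as $\|\Delta\|_F^2\ll r$, which lets us evaluate the series for a reweighted projection.

We restart every $T$ updates and spend $r=\wt O(n/T)$ fresh random vectors per update. The accumulated change has squared Frobenius norm $O(T^2)$, so we need $T\le n^{1/3}$. The error in the scores is about $\sqrt n/r$, so we need $T\le\eps\sqrt n$. An inserted row is only ever multiplied with a small number of stored vectors. This is how we avoid paying $n^2$ per insertion.

\medskip\noindent{\bf Organization.} Section~\ref{sec:pre} gives the model and standard tools. Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:est} develops rules for unbiased estimates. Sections~\ref{sec:ub} and~\ref{sec:bounded} use them to prove Theorems~\ref{thm:ub} and~\ref{thm:bounded}.

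\section{Preliminaries}\label{sec:pre}

\subsection{Notations and models}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a square matrix, $\diag(\cdot)$ is the vector of its diagonal entries. The symbols $\wt O,\wt\Omega,\wt\Theta$ hide powers of $\log n$. For $B$ of full column rank, $B^+=(B^\top B)^{-1}B^\top$, and \emph{the projection of $B$} is $BB^+$. Thus $\sigma=\diag(P)$, where $P$ is the projection of $W^{1/2}A$. Operation counts refer to exact real arithmetic with square roots.

\begin{definition}[Vector-probe model]\label{def:model}
The memory is an array of $b$-bit words. A data structure fixes in advance at most $2^b$ \emph{vectors}, each a list of at most $n$ addresses. Vectors may overlap. A probe reads one vector and may overwrite it. Each update is handed over for free. While processing it, the data structure may probe adaptively, compute without limit, and consult a read-only random string. Between updates it retains only the memory and $O(n)$ register words.
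\end{definition}

\subsection{Concentration}

\begin{fact}\label{fact:conc}
There is an absolute constant $c_0>0$ for which the following hold.
\begin{enumerate}
\item {\rm\cite[Theorem 2.1]{rv13}} For a fixed matrix $U$ and a uniform sign vector $\delta$,
\[
\Pr\big[\,\big|\|U\delta\|-\|U\|_F\big|>u\,\big]\le2\exp(-c_0u^2/\|U\|^2).
\]
\item {\rm\cite{ybk88,v18}} A uniform $k\times k$ sign matrix has norm at most $3\sqrt k$ with probability $1-o(1)$. A $k\times k$ matrix $X$ with independent centered entries in $[-1,1]$ has $\E\|X\|^4=O(k^2)$.
\item {\rm\cite[Theorem 4.6.1]{v18}} Let $K$ have $T$ rows, and let $R$ have $r\ge T/c_0$ rows of independent entries $\pm r^{-1/2}$. With probability at least $1-2e^{-c_0r}$, we have $\frac12KK^\top\preceq KR^\top RK^\top\preceq2KK^\top$.
\end{enumerate}
\end{fact}

\subsection{Reweighting a projection}

\begin{lemma}\label{lem:reweight}
Let $P$ be the projection of $B$, and let $\Delta\succeq-I$ be diagonal with $\|P\Delta P\|\le1/2$. Put $D=(I+\Delta)^{1/2}$ and $Y=\sum_{k\ge0}(-P\Delta)^kP$. Then $\|Y\|\le2$, the projection of $DB$ is $DYD$, and
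\[
\diag(DYD)-\diag(P)=\diag\big((I-P)\Delta Y\big)=:\Phi(P,\Delta).
\]
\end{lemma}
\begin{proof}
Write $P=UU^\top$ with $U^\top U=I$. Then $Y=U(I+U^\top\Delta U)^{-1}U^\top$, which gives the first two claims. The last follows from $\diag(DYD)=\diag(Y+\Delta Y)$ and $Y=P-P\Delta Y$.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

\subsection{Main results}

We use two lemmas, proved in Sections~\ref{sec:incomp} and~\ref{sec:decode}.

\begin{lemma}[Approximate products are incompressible]\label{lem:incomp}
There is a constant $c>0$ with the following property. Let $\mathcal F$ be a family of at most $2^{ck^2}$ functions $\{\pm1\}^k\to\R^k$, and let $Z$ be a uniform $k\times k$ sign matrix. With probability $1-o(1)$, uniformly in $\mathcal F$, we have $\|Z\|\le3\sqrt k$ and
\[
\Pr_\delta\big[\|f(\delta)-Z\delta\|\le k/10\big]\le e^{-ck}\qquad\text{for all }f\in\mathcal F.
\]
\end{lemma}

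The hard instance depends on a small constant $\lambda>0$. Let $X\in\{0,\pm1\}^{n\times n}$ have independent entries, equal to $0$ with probability $1/2$ and to each sign with probability $1/4$. Then $Z_{ij}=2X_{ij}^2-1$ defines a uniform sign matrix. Choose powers of two
\[
\mu\in[\lambda/(2n),\lambda/n],\qquad\eta\in[\eps/\lambda^2,2\eps/\lambda^2].
\]
We take $\eps_0\le\lambda^3/2$, so that $\eta\le\lambda$. The matrix $A$ consists of the rows of $I_n$, with weights $w\in\R^n$, and the rows $x_i$ of $X$, each with weight $\mu$. Let $\sigma_i(w)$ be the score of $x_i$, and put $q_i(w)=\sigma_i(w)/(1-\sigma_i(w))$.

\begin{lemma}[Decoding]\label{lem:decode}
For small enough $\lambda$, there are an advice string $\alpha(X)$ of $O(n\log n)$ bits and a fixed map $\mathrm{Dec}$ with the following property. With probability at least $0.9$ over $X$ and a uniform $\delta\in\{\pm1\}^n$, every $\wt\sigma$ with $\|\wt\sigma-\sigma(\mathbf1+\eta\delta)\|\le\eps$ satisfies
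\[
\|\mathrm{Dec}(\wt\sigma,\alpha(X))-Z\delta\|\le n/10.
\]
\end{lemma}

Put $t=\lfloor c'n/b\rfloor$ for a small constant $c'>0$. A \emph{snapshot} consists of the registers, a list of $t$ vectors, and the contents of those vectors. It has at most $O(nb)+tb+tnb=O(c'n^2)$ bits. Given the random string and a snapshot of the true state, one can simulate the data structure on any further updates until it probes a vector outside the list.

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Start at $w=\mathbf1$. A \emph{cycle} draws a fresh uniform $\delta$, moves linearly to $\mathbf1+\eta\delta$ in $\tau$ steps, and returns in $\tau$ steps. Here $\tau$ is the least power of two that is at least $200\eta\sqrt n$, so $\tau=O(\eps\sqrt n)$. Each step changes $\log w$ by at most $2\eta\sqrt n/\tau\le0.01$. The input is tame, and its weights stay in the stated range when $\lambda$ is small.

Fix the random string. Every pair of a snapshot and an advice string defines a function of $\delta$: simulate the first $\tau$ steps of the cycle and apply $\mathrm{Dec}$ to the last answer. Set the value to $0$ if the simulation leaves the list or does not finish. The family $\mathcal F$ of these functions does not depend on $X$, and it has at most $2^{cn^2}$ members when $c'$ is small. So $Z$ satisfies the conclusion of Lemma~\ref{lem:incomp} with probability $1-o(1)$.

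Fix such an $X$ and all earlier cycles. This fixes the state at the start of the current cycle. Suppose that the cycle makes at most $t$ probes and decodes to within $n/10$ of $Z\delta$. Its probes lie in one of at most $2^{bt}$ lists. The function given by the true snapshot of that list and by $\alpha(X)$ then approximates $Z\delta$. This happens for at most a fraction $2^{bt}e^{-cn}=o(1)$ of the vectors $\delta$.

On the other hand, over all the randomness, decoding succeeds with probability at least $2/3-0.1$. Hence each cycle makes more than $t$ probes with probability at least $1/2$. Summing over $\lfloor N/(2\tau)\rfloor$ cycles gives $\Omega(Nt/\tau)$ probes in expectation, and some fixed input attains this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $n=2k$; for odd $n$, add one unused coordinate. Choose powers of two $s\in[\sqrt k,2\sqrt k]$ and $\mu\in[1/(8000k),1/(4000k)]$. For a sign matrix $Z$ with $\|Z\|\le3\sqrt k$, use unit weights and
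\[
A^\top=\begin{pmatrix}I&Z/s\\0&I\end{pmatrix}.
\]
For $\delta\in\{\pm1\}^k$ and $y\in\mathbb Z^k$ with $\|y\|\le3k$, consider inserting the row $a=(y/s,\delta)$ with weight $\mu$. We have
\[
q:=\mu\,a^\top(A^\top A)^{-1}a=\mu\big(k+\|y-Z\delta\|^2/s^2\big)\le37\mu k\le0.01.
\]
So the insertion is legal, deleting the row afterwards is legal, and the input is tame. The new row has score $q/(1+q)$. If $y=Z\delta$, this equals $\theta:=\mu k/(1+\mu k)$. If $\|y-Z\delta\|>k/10$, it exceeds $\theta+3\cdot10^{-7}$. Take $\eps_0\le10^{-7}$, and say that a run \emph{accepts} if the reported score of $a$ is at most $\theta+\eps_0$.

For a snapshot, let $f(\delta)$ be the lexicographically first admissible $y$ whose simulated insertion stays in the list and accepts. Set $f(\delta)=0$ if there is none. These functions form a family of size at most $2^{ck^2}$ that does not depend on $Z$. Fix $Z$ satisfying Lemma~\ref{lem:incomp} for it.

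Consider any reachable state in which the matrix is $A$. Suppose that every insertion with $y=Z\delta$ takes at most $t$ probes. Then one list serves at least a fraction $2^{-bt}$ of the vectors $\delta$. For each of them, the true snapshot of this list has an accepting run. Any simulated run that stays in the list is a real run, and real runs are always correct. Therefore $\|f(\delta)-Z\delta\|\le k/10$ for all these $\delta$. Since $2^{-bt}>e^{-ck}$, this contradicts the choice of $Z$.

Thus some insertion takes more than $t$ probes. Perform it, delete the row, and repeat.
\end{proof}

\subsection{Incompressibility of approximate products}\label{sec:incomp}

\begin{proof}[Proof of Lemma~\ref{lem:incomp}]
Fix $f$ and put $p=\lfloor k/10^4\rfloor$. For a tuple $(\delta_1,\dots,\delta_p)$ of sign vectors, let $\delta_i'$ be the component of $\delta_i$ orthogonal to $\delta_1,\dots,\delta_{i-1}$. Let $u_i=f(\delta_i)/\|f(\delta_i)\|$, with $u_i=0$ if $f(\delta_i)=0$. Call the tuple \emph{aligned} if
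\[
\sum_{i=1}^pu_i^\top Z\delta_i'\ge0.24\,pk.
\]
The $\delta_i'$ are orthogonal, so $\|\sum_iu_i\delta_i'^\top\|_F^2\le pk$. By Hoeffding's inequality, a fixed tuple is aligned with probability at most $e^{-pk/40}$ over $Z$.

Now suppose that $\|Z\|\le3\sqrt k$ and that $f$ approximates $Z\delta$ for more than a fraction $e^{-ck}$ of the vectors $\delta$. Choose $\delta_1,\delta_2,\dots$ in turn, subject to
\[
\|f(\delta_i)-Z\delta_i\|\le k/10,\qquad\|Z\delta_i\|\ge k/2,\qquad\|\delta_i-\delta_i'\|\le\sqrt k/50.
\]
Apply Fact~\ref{fact:conc}(1) to $Z$, which has $\|Z\|_F=k$, and to the projection onto the span of the earlier vectors, which has Frobenius norm at most $\sqrt k/100$. The last two conditions exclude a fraction at most $4e^{-c_1k}$, for an absolute constant $c_1>0$. If $c<c_1$, a fraction at least $e^{-ck}/2$ remains at each step.

Every tuple obtained in this way is aligned. Indeed, $\|f(\delta_i)\|\ge0.4k$ and $\|f(\delta_i)-Z\delta_i'\|\le0.16k$, so $u_i^\top Z\delta_i'\ge0.24k$. Hence the fraction of aligned tuples is at least $(e^{-ck}/2)^p$. By Markov's inequality, this has probability at most $(2e^{ck})^pe^{-pk/40}$ over $Z$. For small $c$, a union bound over $\mathcal F$ leaves $e^{-\Omega(k^2)}$. Fact~\ref{fact:conc}(2) completes the proof.
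\end{proof}

\subsection{Decoding a product from leverage scores}\label{sec:decode}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Put $\Delta=\diag(\delta)$, $w=\mathbf1+\eta\delta$, $C=\mu X^\top X$ and $C_i=C-\mu x_ix_i^\top$. Define
\[
G_i=(I+C_i)^{-1},\qquad G_i'=(I+\eta\Delta+C_i)^{-1},\qquad F_i=G_i'\Delta G_i-\Delta.
\]
Define $F$ in the same way from $C$. By the Sherman--Morrison formula, $q_i(\mathbf1)=\mu x_i^\top G_ix_i$ and $q_i(w)=\mu x_i^\top G_i'x_i$. Both are at most $2\lambda$. Since $G_i-G_i'=\eta(\Delta+F_i)$, we get
\begin{equation}\label{eq:y}
y_i:=\frac{2\,(q_i(\mathbf1)-q_i(w))}{\mu\eta}=(Z\delta)_i+\tr\Delta+2x_i^\top F_ix_i.
\end{equation}

We have $\|G_i\|\le1$, $\|G_i-I\|\le\|C\|$ and $\|G_i'-I\|\le2(\eta+\|C\|)$. So $F_i$, and likewise $F$, has norm at most $\chi:=3(\lambda+\|C\|)$. By Fact~\ref{fact:conc}(2), $\E\chi^2=O(\lambda^2)$.

The matrix $F_i$ is independent of $x_i$. Given $F_i$, the form $x_i^\top F_ix_i$ has mean $\frac12\tr F_i$ and variance at most $\|F_i\|_F^2\le n\|F_i\|^2$. Also, $F_i-F$ has rank at most two, so $|\tr F_i-\tr F|\le4\chi$. Substituting in \eqref{eq:y},
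\[
y=Z\delta+(\tr\Delta+\tr F)\mathbf1+e,\qquad\E\|e\|^2=O(\lambda^2n^2).
\]
Let $\Pi$ be the projection orthogonal to $\mathbf1$. As $\E\|(I-\Pi)Z\delta\|^2=n$, we get $\E\|\Pi y-Z\delta\|^2=O(\lambda^2n^2)+n$. For small $\lambda$, Markov's inequality gives $\|\Pi y-Z\delta\|\le n/20$ with probability at least $0.9$.

The advice is $q(\mathbf1)$, rounded to multiples of $n^{-3}$. The decoder clips the entries of $\wt\sigma$ to $[0,1/2]$, where $x\mapsto x/(1-x)$ is $4$-Lipschitz. It forms the corresponding approximation $\wt y$ of $y$ and returns $\Pi\wt y$. Then
\[
\|\wt y-y\|\le\frac{2(4\eps+n^{-2})}{\mu\eta}=O(\lambda n),
\]
which is at most $n/20$ for small $\lambda$.
\end{proof}

\section{Unbiased Matrix Estimates}\label{sec:est}

From now on, $L=\lceil100\log_2n\rceil$.

\begin{definition}[Noise and bias]
A random matrix $\wh X$ has \emph{noise} $\nu$ if $\Var\langle\wh X,U\rangle\le\nu\|U\|_F^2$ for every fixed $U$. As an estimate of $X$, it has \emph{bias} $\|\E\wh X-X\|$.
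\end{definition}

A \emph{sketch of width $s$} is a matrix $R$ with $s$ rows of independent entries $\pm s^{-1/2}$. For a uniform sign vector $g$, we have $\Var(g^\top Ug)\le2\|U\|_F^2$. So $R^\top R$ has mean $I$ and noise $2/s$.

Multiplying on either side by a fixed matrix $U$ multiplies the noise by at most $\|U\|^2$. A sum of $k$ possibly dependent matrices of noise $\nu$ has noise $k^2\nu$. Finally, let $\Xi$ have mean zero and noise $\nu$. Applying the definition to each entry gives
\begin{equation}\label{eq:entries}
\E\|U\Xi V\|_F^2\le\nu\|U\|_F^2\|V\|_F^2,\qquad
\E\|\diag(U\Xi)\|^2\le\nu\|U\|_F^2,\qquad
\E\|\diag(\Xi V)\|^2\le\nu\|V\|_F^2.
\end{equation}

\begin{lemma}[Products]\label{lem:product}
Let $\wh X_0,\dots,\wh X_k$ be independent, with $k\le L+1$, noise $\nu$, and means of norm at most $1+1/L$. Let $\Delta$ be fixed with $\|\Delta\|\le1$. Suppose that $\wh X_1,\dots,\wh X_k$ also have noise $\nu'$, where $\nu'\|\Delta\|_F^2\le1/L$. Then $\wh X_k\Delta\cdots\wh X_1\Delta\wh X_0$ has noise $O(L\nu)$.
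\end{lemma}
\begin{proof}
Consider independent matrices $X+\Xi_1$ and $Y+\Xi_2$ with means $X,Y$ and noises $\nu_1,\nu_2$. The centered part of $(X+\Xi_1)\Delta(Y+\Xi_2)$ is the sum of the uncorrelated terms $\Xi_1\Delta Y$, $X\Delta\Xi_2$ and $\Xi_1\Delta\Xi_2$. Conditioning on $\Xi_2$ and using \eqref{eq:entries},
\[
\E\langle\Xi_1\Delta\Xi_2,U\rangle^2\le\nu_1\,\E\|\Delta\Xi_2U^\top\|_F^2\le\nu_1\nu_2\|\Delta\|_F^2\|U\|_F^2.
\]
So this product has noise $\nu_1\|Y\|^2+\nu_2(\|X\|^2+\nu_1\|\Delta\|_F^2)$.

Now attach the factors one at a time on the left. The means of the partial products have norm $O(1)$. Each step multiplies the noise by $1+O(1/L)$ and adds $O(\nu)$.
\end{proof}

\begin{lemma}[Series]\label{lem:series}
In the setting of Lemma~\ref{lem:reweight}, suppose that $\|\Delta\|\le1$. Let $\wh P_0,\dots,\wh P_L$ be independent estimates of $P$, with bias at most $\beta\le1/L$, that satisfy the noise conditions of Lemma~\ref{lem:product}. Then
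\[
\wh Y=\sum_{k=0}^L(-\wh P_k\Delta)\cdots(-\wh P_1\Delta)\,\wh P_0
\]
estimates $Y$ with noise $O(L^3\nu)$ and bias $O(L^2\beta+2^{-L})$.
\end{lemma}
\begin{proof}
Each term has noise $O(L\nu)$, and its mean is within $O(L\beta)$ of $(-P\Delta)^kP$. The omitted terms of $Y$ satisfy $\|(P\Delta)^kP\|\le2^{-k}$.
\end{proof}

\begin{lemma}[Change of the scores]\label{lem:increment}
In the setting of Lemma~\ref{lem:reweight}, let $P$ be $M\times M$. Let $\wh P$ and $\wh Y$ be independent estimates of $P$ and $Y$, with noises $\nu_1,\nu_2$ and bias at most $\beta\le1$. Then
\[
\diag\big((I-\wh P)\Delta\wh Y\big)=\Phi(P,\Delta)+e_0+e_1+e_2,
\]
where $e_0$ is deterministic, $e_1$ is a function of $\wh P$, $\E[e_2\mid\wh P]=0$, and
\[
\|e_0\|=O(\beta)\|\Delta\|_F,\qquad
\E\|e_1\|^2\le9\nu_1\|\Delta\|_F^2,\qquad
\E\|e_2\|^2\le\nu_2(4+M\nu_1)\|\Delta\|_F^2.
\]
\end{lemma}
\begin{proof}
Take $e_0=\diag((I-\E\wh P)\Delta\E\wh Y)-\Phi(P,\Delta)$ and
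\[
e_1=-\diag\big((\wh P-\E\wh P)\Delta\E\wh Y\big),\qquad
e_2=\diag\big((I-\wh P)\Delta(\wh Y-\E\wh Y)\big).
\]
The first two bounds follow from $\|\E\wh Y\|\le3$ and \eqref{eq:entries}. For the third, \eqref{eq:entries} gives $\E\|e_2\|^2\le\nu_2\,\E\|(I-\wh P)\Delta\|_F^2$. The mean of $(I-\wh P)\Delta$ contributes at most $4\|\Delta\|_F^2$ to this expectation, and its centered part at most $M\nu_1\|\Delta\|_F^2$.
\end{proof}

\section{Main Data Structure}\label{sec:ub}

\subsection{Main result}

Set
\[
T=\lfloor\min\{n^{1/3},\eps\sqrt n\}\rfloor,\qquad r=\lceil nL^{20}/T\rceil.
\]
These parameters satisfy
\begin{equation}\label{eq:param}
T^2/r\le L^{-20},\qquad T/r\le\eps^2L^{-20},\qquad n/r^2\le\eps^2L^{-40}.
\end{equation}

\paragraph{Phases.} We work in phases of $T$ updates. Let $B_0=W^{1/2}A\in\R^{m\times n}$ at the start of a phase. We reserve $T$ further slots for inserted rows and put $M=m+T$. An unused slot holds a zero row.

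Within a phase, we implement a deletion by multiplying the weight by $\rho=2^{-n}$. The row is removed when the phase ends. Each true update changes $H$ by a factor in $[e^{-0.011},e^{0.011}]$, so the retained rows contribute at most $n^{-3}H$ at any time. They therefore change the scores of the other rows by at most $\eps/2$ in $\ell_2$. Let $P_t\in\R^{M\times M}$ be the projection after $t$ updates of this modified sequence.

\paragraph{The pool.} At the start of the phase we compute $B_0^+$, $Q_0=B_0B_0^+$ and the exact scores. We also draw all the sketches that the phase will use. Their total width is $\wt O(Tr)=\wt O(n)$. For each sketch $R$, which has $M$ columns, let $R_o$ denote its first $m$ columns. We store the \emph{pool matrices}
\[
R^\top,\qquad B_0^+R_o^\top,\qquad Q_0R_o^\top.
\]
This takes $n^{\omega+o(1)}$ operations and $\wt O(n)$ probes.

\begin{lemma}[Estimating a block]\label{lem:block}
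Fix the updates up to time $u+\ell\le T$. From unused sketches of total width $\wt O(\ell r)$, one can compute $\diag(P_{u+\ell})-\diag(P_u)$ to error $\eps/L$, with probability $1-n^{-11}$. This takes $n^{1+o(1)}(\ell r)^{\omega-1}$ operations and reads $\wt O(\ell r)$ stored vectors.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Whenever a dyadic interval $(j2^i,(j+1)2^i]$ of the phase is completed, apply Lemma~\ref{lem:block} to it and store the result. At time $t$, split $(0,t]$ into at most $1+\log_2T$ dyadic intervals, and report the initial scores plus their estimates. Together with the error from retained rows, the total error is at most $\eps$, with probability $1-n^{-10}$.

Each sketch is used for one interval only, and only after all updates of that interval are known. Until then it has affected no answer. It is therefore independent of those updates, even if they were chosen adaptively.

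There are at most $T/\ell$ intervals of length $\ell$. Since $\ell r\le Tr=\wt O(n)$, together they cost $n^{\omega+o(1)}$ operations and $\wt O(n)$ probes. Summing over the lengths, adding the cost of a restart, and dividing by $T$ gives both amortized bounds. Section~\ref{sec:precision} bounds the word size.
\end{proof}

\subsection{Estimating the current projection}

Call a matrix \emph{thin} if both of its dimensions are $O(n)$ and it is diagonal, selects coordinates, or has a dimension of size $O(T^2)$. A \emph{short formula} is an expression built by sums and products from $\polylog n$ leaves. Each leaf is a thin matrix, a pool matrix, or the transpose of a pool matrix.

\begin{lemma}\label{lem:current}
Fix a time $t$ in the phase. Using one pilot sketch of width $r$, $n^{1+o(1)}r^{\omega-1}$ operations and $O(r)$ stored vectors, one can compute $O(1)$ thin matrices such that the following holds with probability $1-2e^{-c_0r}$ over the pilot.

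For every $s\ge r$, there is a short formula $\wh P_t$ in these matrices and in $O(L^2)$ further sketches of width $s$. It estimates $P_t$ with noise $O(L^6/s)$ and bias at most $n^{-20}$. The shape of the formula does not depend on $t$. It has the form $(\text{short formula})\cdot RD$, with $R$ a sketch and $D$ diagonal.
\end{lemma}

\begin{proof}
Let $d_i$ be the ratio of the current weight of the old row $i\le m$ to its weight at the start of the phase. Let $S$ contain the deleted old rows and all $i$ with $|\log d_i|>1/4$. On the undeleted rows, $\|\log d\|\le0.01T$. Hence $|S|=O(T^2)$. We pass from $B_0$ to the current matrix in three steps.

\paragraph{Step 1: large changes, handled exactly.} Let $\Lambda$ be diagonal, equal to $\sqrt{d_i}$ on $S$ and to $1$ elsewhere. Let $B'=\Lambda B_0$, with projection $P'$. Write $J$ for the matrix selecting the coordinates in $S$, and put
\[
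\Theta=\diag(d_S)-I,\qquad U=B_0^+J^\top,\qquad F=-(I+\Theta JB_0U)^{-1}\Theta JB_0.
\]
The Woodbury identity gives
\begin{equation}\label{eq:woodbury}
B'^+=(I+UF)\,B_0^+\Lambda,\qquad P'=\Lambda\big(Q_0\Lambda+(Q_0J^\top)F\,B_0^+\Lambda\big).
\end{equation}
Moreover,
\[
B_0^+\Lambda=B_0^++UJ(\Lambda-I),\qquad Q_0\Lambda=Q_0+(Q_0J^\top)J(\Lambda-I).
\]
The matrices $U$, $JB_0$ and $Q_0J^\top$ consist of $O(T^2)$ stored rows and columns, and $F$ is computed from them within the stated cost. Thus $B'^+R_o^\top$ and $P'R_o^\top$ are formulas of constant size, for every sketch $R$.

\paragraph{Step 2: inserted rows.} Let $N\in\R^{T\times n}$ hold the inserted rows, scaled by the square roots of their current weights. Let $P''$ be the projection of $B'$ with $N$ appended below it. Put
\[
K=(-NB'^+\ \ I_T),\qquad V=P'\oplus I_T.
\]
The range of $P''$ is the intersection of the range of $V$ with $\ker K$, and the rows of $K$ lie in the range of $V$. Therefore
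\[
P''=V-K^\top(KK^\top)^{-1}K.
\]
We do not compute $K$. By Step 1, $KR^\top$ and $VR^\top$ are formulas of constant size, and so are their transposes.

From the pilot sketch $R$, compute the $T\times T$ matrix $\Gamma=2KR^\top RK^\top$. By Fact~\ref{fact:conc}(3), $KK^\top\preceq\Gamma\preceq4KK^\top$ with the stated probability. Condition on such a pilot. Then $\bar K=\Gamma^{-1/2}K$ has singular values in $[1/2,1]$, so
\[
P''=V-\sum_{k\ge0}\bar K^\top(I-\bar K\bar K^\top)^k\bar K,
\]
and the $k$-th term has norm at most $(3/4)^k$. With independent sketches $R_0,\dots,R_{L+1}$ of width $s$, define
\[
\wh P''=VR_0^\top R_0-\sum_{k=0}^L\big(R_{L+1}^\top R_{L+1}\bar K^\top\big)\prod_{i=1}^k\big(I-\bar KR_i^\top R_i\bar K^\top\big)\cdot\big(\bar KR_0^\top R_0\big).
\]
In each product, the factors are independent, with noise $2/s$ and means of norm at most $1$. Lemma~\ref{lem:product} applies with $\Delta=I_T$, because $2T/s\le1/L$. So $\wh P''$ has noise $O(L^3/s)$ and bias $O((3/4)^L)$. It is a short formula ending in $R_0$.

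\paragraph{Step 3: small changes.} Let $\Delta$ be diagonal, equal to $d_i-1$ on the old rows outside $S$ and to $0$ elsewhere. Then $\|\Delta\|\le1/2$ and $\|\Delta\|_F=O(T)$. By Lemma~\ref{lem:reweight}, $P_t=DYD$, where $D$ and $Y$ are formed from $P''$ and $\Delta$.

Apply Lemma~\ref{lem:series} to $L+1$ independent copies of $\wh P''$. Its noise condition holds because $O(L^3T^2/s)\le1/L$, by \eqref{eq:param}. Then $\wh P_t=D\wh YD$ has all the claimed properties.
\end{proof}

\subsection{Estimating a block of updates}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We first express each step $t\in(u,u+\ell]$ through Lemma~\ref{lem:reweight}. For a reweighting or a deletion, let $I+\Delta_t$ hold the ratios of new to old weights, and put $\bar P_t=P_{t-1}$. The scores then change by $\Phi(\bar P_t,\Delta_t)$. For an insertion into slot $j$, let $\Delta_t$ be $-1$ in position $(j,j)$ and $0$ elsewhere, and put $\bar P_t=P_t$. The scores then change by $-\Phi(\bar P_t,\Delta_t)$. In all cases, the conditions on updates give $\|\Delta_t\|_F\le1$ and $\|\bar P_t\Delta_t\bar P_t\|\le1/2$.

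\paragraph{The estimate.} Condition on the success of all pilots. For each step $t$, Lemma~\ref{lem:current} provides two objects.
\begin{itemize}
\item An estimate $\wh X_t$ of $\bar P_t$, built from \emph{wide} sketches of width $\ell r$. All steps of the block share the same wide sketches. Its noise is $\nu_1=O(L^6/(\ell r))$.
\item The series $\wh Y_t$ of Lemma~\ref{lem:series} for $(\bar P_t,\Delta_t)$, built from $L+1$ estimates that use \emph{narrow} sketches of width $r$. Each step has its own narrow sketches. Its noise is $\nu_2=O(L^9/r)$.
\end{itemize}
The total width is $\wt O(\ell r)$. We output $\sum_t\pm\diag((I-\wh X_t)\Delta_t\wh Y_t)$, with the signs given above.

\paragraph{The $\ell_2$ error.} Split the error of each step as in Lemma~\ref{lem:increment}. The terms $e_0$ sum to norm at most $n^{-10}$. By the triangle inequality, the sum of the terms $e_1$ has second moment at most $9\ell^2\nu_1$. Given the wide sketches, the terms $e_2$ are independent and centered, so their second moments add. By \eqref{eq:param}, the mean squared error is
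\[
O\big(n^{-20}+\ell^2\nu_1+\ell\nu_2(1+n\nu_1)\big)
=O\Big(n^{-20}+\frac{L^9T}r+\frac{L^{15}n}{r^2}\Big)=O(\eps^2L^{-11}).
\]
Including pilot failures, the error is at most $\eps/(3L)$ with probability at least $3/4$. Make $O(\log n)$ independent repetitions, and return one that lies within $2\eps/(3L)$ of more than half of them. With probability $1-n^{-11}$, such a repetition exists and has error at most $\eps/L$.

\paragraph{Running time.} Each $\wh Y_t$ ends in a factor $RD$ with $r$ rows. Evaluate the rest of its formula from right to left to obtain $\wh Y_t=Z_t\cdot RD$, where $Z_t$ is $M\times r$. This takes $n^{1+o(1)}r^{\omega-1}$ operations per step. It remains to compute $\wh X_t\Delta_tZ_t$, since the required diagonal then costs $O(nr)$.

We evaluate these $\ell$ formulas simultaneously, from right to left. They have the same shape. At a thin leaf, we multiply separately for each step, at cost $n^{1+o(1)}r^{\omega-1}$ each. At a pool leaf, the matrix is the same for all steps. We place the $\ell$ arguments side by side and perform a single product of dimensions $O(n)$, $\ell r$ and $\ell r$. This costs $n^{1+o(1)}(\ell r)^{\omega-1}$, which dominates the other costs.

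The stored data that we read are the $\wt O(\ell r)$ pool vectors and, for each step, its weights, the inserted rows, and $O(T^2)\le O(r)$ rows and columns of $B_0$, $B_0^+$ and $Q_0$.
\end{proof}

\subsection{Word size}\label{sec:precision}

On a tame input we may take $\rho=n^{-O(1)}$, which still keeps the contribution of retained rows below $n^{-3}H$. Then $B_0^\top B_0$, $B'^\top B'$ and their inverses have polynomial norm. So does $I+\Theta JB_0U$, and so does its inverse, which equals
\[
I-\Theta JB_0(B'^\top B')^{-1}B_0^\top J^\top.
\]
When the pilot succeeds, $\Gamma$ has polynomial norm and $\Gamma\succeq KK^\top\succeq I$.

Hence rounding the stored numbers to $b$ bits perturbs each leaf by $n^{O(1)}2^{-b}$, and each leaf has norm $n^{O(1)}$. A formula with $\polylog n$ leaves changes by at most $2^{\polylog n-b}$. Computation within an update is free in the probe model and can use any precision. So $b=\polylog n$ makes the additional error negligible.

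\section{Bounded Weights}\label{sec:bounded}

When the updates are fixed in advance, estimates can be reused. When all weight ratios are bounded, new estimates can also be built from old ones without returning to the matrix.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Fix an integer $h\ge1/\gamma$ and put $q=\lceil(\eps\sqrt n)^{1/h}\rceil$. Then $\eps\sqrt n\le q^h\le2^h\eps\sqrt n$. A phase has $q^h$ updates. It is the single interval of level $h$, and each interval of level $j\ge1$ splits into $q$ intervals of level $j-1$. Put
\[
s_i=\lceil q^iL^{C}\sqrt n/\eps\rceil,
\]
where the constant $C$ is large in terms of $h$. Thus $s_h=\wt O(n)$ and $s_i\ge2^{-h}L^Cq^{2i}$.

\paragraph{The invariant.} At the start $u$ of an interval of level $j$, we hold an estimate of $\diag(P_u)$. For each $1\le i\le j$, we also hold $(2hL)^j$ estimates of $P_u$ \emph{of type $i$}. Each is stored as a product of an $m\times s_i$ matrix and an $s_i\times m$ matrix. Each has noise $O(L^{3(h-j)}/s_i)$ and bias $O(L^{2(h-j)}2^{-L})$. All these matrix estimates are mutually independent. At level $h$ we compute $P_u$ exactly and use $(P_uR^\top)R$, with independent sketches $R$.

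\paragraph{Passing to a subinterval.} Let a subinterval of level $j-1$ start at time $v$, and let $I+\Delta$ hold the ratios of the weights at $v$ to those at $u$. Then $\|\Delta\|\le0.44$ and $\|\Delta\|_F=O(q^j)$.

Each new estimate of type $i$ is $D\wh YD$, where $\wh Y$ comes from Lemma~\ref{lem:series} with $\wh P_0$ of type $i$ and $\wh P_1,\dots,\wh P_L$ of type $j$. The noise condition holds because $O(L^{3h}q^{2j}/s_j)\le1/L$. Since $\wh Y$ ends in $\wh P_0$, the inner dimension remains $s_i$. There are enough stored estimates to use disjoint ones for the different new estimates. This preserves independence and restores the invariant.

We update the scores by Lemma~\ref{lem:increment}, using $L+2$ estimates of type $j$. Apart from negligible bias, this increment has mean squared error
\[
L^{O(h)}q^{2j}\Big(\frac1{s_j}+\frac n{s_j^2}\Big)\le L^{O(h)-C}\eps^2.
\]
Different subintervals reuse the same stored estimates. This does not affect the bound, because $\Delta$ is fixed in advance. Every answer is an exact vector plus $h$ increments. For large $C$, its error is at most $\eps/3$ with probability at least $3/4$. We amplify with $O(\log n)$ independent copies, as in Lemma~\ref{lem:block}.

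\paragraph{Cost.} Evaluated from right to left, the work for one subinterval takes $n^{1+o(1)}s_j^{\omega-1}$ operations and $\wt O(s_j)$ probes. A phase has $q^{h-j+1}$ subintervals of level $j-1$, and $q^{h-j}s_j=\wt O(n)$. So a phase costs $q\,n^{\omega+o(1)}$ operations and $\wt O(qn)$ probes. Dividing by $q^h\ge\eps\sqrt n$ and using $q\le2n^{\gamma/2}$ gives the claimed bounds.

On tame inputs, every stored quantity is a formula with $L^{O(h)}$ leaves of polynomial norm. As in Section~\ref{sec:precision}, $\polylog n$ bits per number suffice.
\end{proof}

\end{document}
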